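# The Depth of Adaptive Experiments: Sufficient Statistics, Finite Model Classes, and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many batches are needed to match a fully sequential policy. Suppose the observations form an exponential family with a $d$-dimensional sufficient statistic of bounded first moment. We show that every policy, on any action space and for any given horizon, can be replaced by one that uses $\widetilde O(d/\varepsilon^4)$ batches in expectation, each repeating a single action. In every environment, the new regret is at most $1+\varepsilon$ times the old. For count statistics this rests on an exact simulation. For real statistics with bounded natural parameters there is an additive error, which enters the batch bound only logarithmically.

For fixed $\varepsilon$, the theorem gives $\widetilde O(S^2A)$ expected batches for every tabular episodic reinforcement-learning algorithm with Bernoulli rewards. It gives $\widetilde O(M)$ for every class of $M$ models, whatever the feedback. The latter bound is optimal up to logarithms: some Gaussian bandits with $M$ models require $\Omega(M)$ batches to come within any fixed factor of minimax regret. The reduction is statistical and need not be computationally efficient.

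## 1 Introduction

How often must a learner look at its data? Xu (2026) expresses regret exponents through the cheapest stopped experiment that lowers posterior risk by a constant factor. Such an experiment may revise its plan after every observation. On a family of convex losses, this freedom saves a polynomial factor over a single batch. This leaves open how much of the freedom is needed. The same question arises in the sequential design problem of Chernoff (1959), where one of $M$ known models generates the data.

**Batches and runs.** A *batch* is a list of actions fixed before any of their outcomes is seen. Its contents and length may depend on earlier batches. A *run* is a stretch of consecutive rounds with the same action. Write $\mathrm{bat}_T$ and $\mathrm{run}_T$ for the numbers of batches and maximal runs in $T$ rounds.

**A universal upper bound.** Suppose the likelihood depends on the data through an additive statistic of dimension $d$, as in Definition 2.1. Theorem 2.2 converts any policy $\pi$ into a policy $\pi'$ such that, in every environment $\omega$,

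$$\mathbb E^{\pi'}_\omega R_T\le(1+\varepsilon)\,\mathbb E^{\pi}_\omega R_T+\delta,\qquad \mathbb E^{\pi'}_\omega\mathrm{run}_T=\widetilde O(d/\varepsilon^3),\qquad \mathbb E^{\pi'}_\omega\mathrm{bat}_T=\widetilde O(d/\varepsilon^4).$$

Here $\widetilde O$ hides powers of logarithms of $T$, $1/\varepsilon$, $1/\delta$, and a moment bound. For count statistics the term $\delta$ is absent. The number of actions does not appear, so $\pi$ may choose a new action in every round. Since the comparison holds environment by environment, minimax, Bayesian, and instance-dependent bounds on expected regret all transfer together.

**Finite model classes.** After a negligible perturbation, any class of $M$ models has a statistic of dimension $M$. Thus $\widetilde O(M)$ expected batches suffice, with no restriction on the observation laws.

One might hope for $\mathrm{poly}(\log M,\log T)$, since general regret bounds depend on $M$ through $\log M$. Theorem 4.1 rules this out even for bandits with unit Gaussian noise. Coming within a constant factor of minimax regret can require $\Omega(M)$ batches. For each $0<\gamma\le1/10$, there are also classes with $\log M=O(T^\gamma)$ on which $T^{1-2\gamma}$ batches lose a factor $\Omega(T^\gamma/\log T)$.

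**How the simulation works.** The simulator keeps a reserve of data, of which it stores only the sufficient statistic. When $\pi$ requests an action, the simulator extracts an observation of that action from the reserve. This is possible even for an action never played, because different data sets can have the same statistic.

A new run is rarely needed unless the law of the reserve is sensitive to adding observations of the requested action. In that case, enlarging the reserve slightly raises its entropy. The entropy of a $d$-dimensional statistic can rise by only $\widetilde O(d)$, and this budget pays for all the runs.

### 1.1 Related work

Most results on limited adaptivity build a particular algorithm that attains a particular rate. Examples include multi-armed bandits (Perchet et al., 2016; Gao et al., 2019), linear bandits (Abbasi-Yadkori et al., 2011; Ruan et al., 2021), tabular reinforcement learning (Qiao et al., 2022; Zhang et al., 2022), and classes satisfying an eluder condition (Xiong et al., 2024). For their target rates, these algorithms often use fewer batches or switches than ours. Our benchmark is the regret of an arbitrary policy in each environment.

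The closest black-box reductions keep a queue of unused observations for each arm (Joulani et al., 2013; Mandel et al., 2015). Their overhead grows with the number of arms. In stochastic control, Krylov (1999) and Jakobsen et al. (2019) approximate optimal controls of diffusions by piecewise constant ones, with additive error under Lipschitz assumptions. Their smoothing method prompted our construction.

Several ingredients are classical. Regenerating data from a sufficient statistic is basic to the comparison of experiments (Blackwell, 1953). Auxiliary noise can make otherwise incomparable laws comparable (Pomatto et al., 2020). Slow entropy growth forces approximate translation invariance (Kaimanovich and Vershik, 1983). Our transport lemma is related to the filling scheme (Rost, 1971).

Xu (2026) and Maiti et al. (2026) give polynomial separations between adaptive and nonadaptive designs. Canonne and Gur (2018) prove a round hierarchy in property testing. Our lower bound needs a number of rounds exponential in the number of bits describing the environment. It uses the tree codes of Schulman (1996) and the conversion of mistake bounds into covers of Ben-David et al. (2009). The fact that weak queries cheaply produce a string correlated with the input is used in query complexity by Gavinsky et al. (2019) and Ben-David and Blais (2020).

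## 2 Simulating a policy with few batches

### 2.1 Decision problems with an additive statistic

Let $\mathcal A$ and $\mathcal O$ be standard Borel spaces. An environment $\omega\in\Omega$ is fixed. Playing $a$ returns a fresh observation from $P_\omega(\cdot\mid a)$ and costs $\Delta_\omega(a)\in[0,1]$. Regret is $R_T=\sum_{t\le T}\Delta_\omega(A_t)$. Throughout, $\mathbb N=\{0,1,\dots\}$, and $C$ denotes a universal constant that may change between occurrences.

**Definition 2.1 (Additive statistic).** *The problem has an additive statistic of dimension $d\ge1$ and size $K\ge1$ if*

$$P_\omega(do\mid a)=\chi_\omega(s(a,o))\,\mu_a(do),\qquad \sup_{\omega,a}\mathbb E_\omega\|s(a,O)\|_2\le K,$$

*for a known measurable map $s:\mathcal A\times\mathcal O\to\mathcal X$ and a known $\sigma$-finite kernel $\mu$, in one of two cases:*

- *Count case: $\mathcal X=\mathbb N^d$ and $\chi_\omega(x)=\prod_i v_{\omega,i}^{x_i}$, where $v_\omega\in[0,\infty)^d$ and $0^0=1$.*
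- *Real case: $\mathcal X=\mathbb R^d$ and $\chi_\omega(x)=e^{\langle v_\omega,x\rangle}$, where $\|v_\omega\|_2\le1$.*

Normalizing constants that depend on both $\omega$ and $a$ must be included in the statistic. For example, a Gaussian linear bandit with bounded actions and parameters in $\mathbb R^k$ has $d=O(k^2)$.

**Theorem 2.2 (Universal batching).** *Assume Definition 2.1. Let $T\ge2$, let $\varepsilon,\delta\in(0,1]$, and put $\ell=\log\{2KT/(\varepsilon\delta)\}$. For every policy $\pi$ there is a batched policy $\pi'$, each of whose batches repeats one action, such that for every $\omega$,*

$$\mathbb E^{\pi'}_\omega R_T\le(1+\varepsilon)\,\mathbb E^\pi_\omega R_T+\delta, \tag{1}$$

$$\mathbb E^{\pi'}_\omega\mathrm{run}_T\le Cd\,\ell^4/\varepsilon^3,\qquad \mathbb E^{\pi'}_\omega\mathrm{bat}_T\le Cd\,\ell^5/\varepsilon^4. \tag{2}$$

*In the count case, one may delete $\delta$ from (1) and set $\delta=1$ in $\ell$. The construction uses only $s,\mu,T,\varepsilon,\delta$, and black-box access to $\pi$.*

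### 2.2 Profiles and transport

Append a sample counter to the statistic: put $\mathcal Z=\mathcal X\times\mathbb N$ and $\bar s=(s,1)$. Let $dz$ be counting measure in integer coordinates and Lebesgue measure in real coordinates. Functions on $\mathcal Z$ are extended by zero to negative integer coordinates.

For $z=(x,n)$, define an initial function $q_1$ and weights $w_\omega$ as follows.

- In the count case, $q_1(z)=\mathbf 1\{z=0\}$ and $w_\omega(z)=\chi_\omega(x)$.
- In the real case, put $\sigma=\delta/T$ and let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density. Set $q_1(z)=\varphi_\sigma(x)\mathbf 1\{n=0\}$ and $w_\omega(z)=\chi_\omega(x)e^{-\sigma^2\|v_\omega\|^2/2}$.

In both cases $w_\omega q_1$ is a probability density. We say that $Z$ has *profile* $q$ if its density under each $\omega$ is $w_\omega q$. The function $q$ itself does not depend on $\omega$. Define

$$\|f\|_\omega=\int|f|\,w_\omega\,dz,\qquad (\Phi_af)(z)=\int f(z-\bar s(a,o))\,\mu_a(do).$$

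Since $w_\omega(z+\bar s)=w_\omega(z)\chi_\omega(s)$, two operations are available without knowledge of $\omega$.

*Pull.* Play $a$ and add $\bar s(a,O)$ to $z$. This maps the measure $w_\omega f\,dz$ to $w_\omega\Phi_af\,dz$. In particular, $\|\Phi_af\|_\omega=\|f\|_\omega$ for $f\ge0$.

*Peel with $f$.* Draw $o$ from $f(z-\bar s(a,o))\mu_a(do)/(\Phi_af)(z)$ and subtract $\bar s(a,o)$ from $z$. This maps $w_\omega\Phi_af\,dz$ to the product measure $(w_\omega f\,dz)\otimes P_\omega(do\mid a)$. It uses no real observation.

Until Section 2.4, fix $a$ and $\omega$ and omit their subscripts. Functions are nonnegative, measurable, independent of $\omega$, and of finite norm. Identities hold $w\,dz$-almost everywhere, and procedures are defined arbitrarily on null sets. Put

$$V(f)=\|(f-\Phi f)_+\|=\|(\Phi f-f)_+\|.$$

The two expressions agree because $\Phi$ preserves mass. The functional $V$ is subadditive and positively homogeneous.

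**Lemma 2.3 (Transport).** *Let $q,q'$ be profiles, and suppose that $q'-q=\Phi G-G$ with $0\le G\le F$. There is a procedure, independent of $\omega$, that turns a variable with profile $q$ into one with profile $q'$. It plays only $a$. In expectation it makes at most $\|F\|$ pulls and starts at most $V(F)$ runs.*

*Proof.* Put $r=F-G$. The hypothesis gives

$$m:=q+r+(\Phi F-F)_+=q'+\Phi r+(F-\Phi F)_+.$$

The procedure is either idle or active, and it starts idle. When idle at $z$, it does one of three things:

- with probability $q'(z)/m(z)$, it stops and returns $z$;
- with probability $\Phi r(z)/m(z)$, it peels with $r$, discards the peeled observation, and stays idle;
- with probability $(F-\Phi F)_+(z)/m(z)$, it starts a run by becoming active.

When active, it pulls once. At the new point $z'$, it stays active with probability $\min\{1,F(z')/\Phi F(z')\}$ and otherwise becomes idle.

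Place the measure $wm\,dz$ on idle states and $wF\,dz$ on active states. Apply one transition and add the initial law $wq\,dz$. After division by $w$, the resulting densities are

$$q+r+(\Phi F-F)_+=m\quad\text{(idle)},\qquad (F-\Phi F)_++\min\{F,\Phi F\}=F\quad\text{(active)}.$$

By induction on the number of transitions, the expected occupation measures are therefore at most $wm\,dz$ and $wF\,dz$. These measures are finite, so the procedure stops almost surely. The same domination bounds the expected numbers of pulls and runs. Finally, the output law is at most $wq'\,dz$. Both have mass one, so they are equal. □

### 2.3 One simulated observation

To use Lemma 2.3, we need a majorant $F$ with mass close to one and small $V(F)$. Set

$$J=\lceil2\log_2(8T/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{8J},\qquad n_k=\eta2^k,\qquad \alpha_k=2^{-k-2}\qquad(0\le k\le J).$$

Then $n_J\ge T$, $\alpha_kn_k=\eta/4$, and $\alpha:=\sum_k\alpha_k\le1/2$. Given a profile $q$, define

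$$f_k=\sum_{j\ge0}\frac{n_k^j}{(1+n_k)^{j+1}}\Phi^jq,\qquad h_k=\big\|(\sqrt q-\sqrt{f_k})^2\big\|.$$

The profile $f_k$ results from adding a geometric number of observations with mean $n_k$. The number $h_k$ is its squared Hellinger distance from $q$. The series gives

$$n_k(f_k-\Phi f_k)=q-f_k,\qquad q\le(1+\eta)f_0. \tag{3}$$

**Lemma 2.4 (Majorants with small variation).** *There are functions $F_0,\dots,F_J$, independent of $\omega$, with*

$$f_k\le F_k\le e^{2\eta J}f_k,\qquad V(F_k)\le C\Big(\frac1T+\eta^{-3}\sum_{j=0}^J\alpha_jh_j\Big).$$

*Proof.* Let $c_k=e^{\eta(J-k)}\le2$. Starting from $U_J=f_J$, define

$$U_k=\min\big\{c_kf_k,\ \max\{U_{k+1},f_k/c_k\}\big\}\qquad(k<J),$$

and put $F_k=c_kU_k$. Since $f_k/c_k\le U_k\le c_kf_k$, the pointwise bounds hold.

Monotonicity of $\Phi$ and the two expressions for $V$ give

$$V(\max\{u,g\})\le V(u)+\|\mathbf 1\{g>u\}(g-\Phi g)_+\|,$$

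$$V(\min\{u,g\})\le V(u)+\|\mathbf 1\{g<u\}(\Phi g-g)_+\|.$$

In the definition of $U_k$, the maximum and minimum can alter $U_{k+1}$ only on

$$E_k=\{f_k>e^\eta f_{k+1}\}\cup\{f_{k+1}>e^\eta f_k\}.$$

By (3), $(f_k-\Phi f_k)_+\le q/n_k$ and $(\Phi f_k-f_k)_+\le f_k/n_k$. Hence

$$V(U_k)\le V(U_{k+1})+\frac2{n_k}\|\mathbf 1_{E_k}(q+f_k)\|. \tag{4}$$

On $E_k$ we have $|\sqrt{f_k}-\sqrt{f_{k+1}}|\ge(\eta/3)\sqrt{f_k}$. Thus $\|\mathbf 1_{E_k}f_k\|\le18\eta^{-2}(h_k+h_{k+1})$. Combining this with $q\le2f_k+2(\sqrt q-\sqrt{f_k})^2$ yields

$$\|\mathbf 1_{E_k}(q+f_k)\|\le56\,\eta^{-2}(h_k+h_{k+1}).$$

Now sum (4), using $V(U_J)\le1/n_J\le1/T$, $n_{k+1}=2n_k$, and $1/n_k=4\alpha_k/\eta$. □

For a profile $f$, let $\mathrm{Ent}(f)=-\int wf\log(wf)\,dz$. Define the enlarged reserve by

$$q^+=(1-\alpha)q+\sum_k\alpha_kf_k. \tag{5}$$

**Proposition 2.5 (Entropy pays for runs).** *Suppose that $Z$ has profile $q$, finite first moment, and finite entropy. There is a procedure, independent of $\omega$ and playing only $a$, that returns an independent pair $(Z^+,O)$, where $Z^+$ has profile $q^+$ and $O\sim P_\omega(\cdot\mid a)$. Its expected number of pulls is at most $1+\varepsilon$. Its expected number of runs is at most*

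$$C\Big(\frac1T+\eta^{-3}\{\mathrm{Ent}(q^+)-\mathrm{Ent}(q)\}\Big). \tag{6}$$

*Proof.* By (3), $q^+-q=(\eta/4)\sum_k(\Phi f_k-f_k)$. Therefore

$$\Phi q^+-q=\Phi G-G,\qquad\text{where } G=q^++\frac\eta4\sum_kf_k.$$

By (3) and Lemma 2.4, $G$ is bounded above by

$$F=(1-\alpha)(1+\eta)F_0+\sum_k\Big(\alpha_k+\frac\eta4\Big)F_k.$$

The coefficients sum to at most $1+2\eta J$. Thus

$$\|F\|\le e^{4\eta J}\le1+\varepsilon,\qquad V(F)\le C\Big(\frac1T+\eta^{-3}\sum_k\alpha_kh_k\Big).$$

Use Lemma 2.3 to move from $q$ to $\Phi q^+$, and then peel with $q^+$. This produces the required pair.

It remains to bound $\sum_k\alpha_kh_k$. Adding an independent variable cannot lower entropy, so $\mathrm{Ent}(f_k)\ge\mathrm{Ent}(q)$. All entropies here are finite by the moment assumption. Let $\mathrm{KL}$ and $\mathrm H^2$ denote relative entropy and squared Hellinger distance between the weighted densities. Then

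$$\begin{aligned}
\mathrm{Ent}(q^+)-\mathrm{Ent}(q)&\ge\mathrm{Ent}(q^+)-(1-\alpha)\mathrm{Ent}(q)-\sum_k\alpha_k\mathrm{Ent}(f_k)\\
&=(1-\alpha)\mathrm{KL}(q\|q^+)+\sum_k\alpha_k\mathrm{KL}(f_k\|q^+)\\
&\ge\sum_k\alpha_k\{\mathrm H^2(q,q^+)+\mathrm H^2(f_k,q^+)\}\ \ge\ \frac12\sum_k\alpha_kh_k.
\end{aligned}$$

The last line uses $\mathrm{KL}\ge\mathrm H^2$, $1-\alpha\ge\alpha$, and the triangle inequality. This proves (6). □

### 2.4 The entropy budget

*Proof of Theorem 2.2.* First suppose that a variable $Z_1$ with profile $q_1$ is available. At simulated step $t$, obtain $a_t$ from $\pi$ and the simulated history $\widehat H_{t-1}$. Apply Proposition 2.5 to $Z_t$ and $a_t$, and give the returned observation to $\pi$. Keep the returned reserve as $Z_{t+1}$, with profile $q_{t+1}=q_t^+$. This profile is determined by $a_1,\dots,a_t$.

**Exactness.** The returned reserve and observation are conditionally independent. By induction, $Z_t$ has profile $q_t$ given $(\widehat H_{t-1},a_t)$, and $\widehat H_T$ has exactly the law generated by $\pi$ under $\omega$. The bounds of Proposition 2.5 hold under this conditioning. In particular, the expected cost of all real pulls is at most $(1+\varepsilon)\mathbb E_\omega^\pi R_T$.

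**Runs.** Fix any sequence $a_1,\dots,a_T$. By (5), $w_\omega q_{T+1}$ is the density of $Z_1$ plus the statistics of independent additional observations. For each $t$, the expected number of additional observations is $\sum_k\alpha_kn_k\le1$. Hence every coordinate has absolute first moment at most $KT+2$.

A variable on $\mathbb N$ with mean $x$ has entropy at most $\log\{e(1+x)\}$. A real variable with absolute first moment $x$ has differential entropy at most $\log(2ex)$. Also, $\mathrm{Ent}(q_1)=0$ in the count case, and $\mathrm{Ent}(q_1)\ge d\log\sigma$ in the real case. Subadditivity over coordinates gives

$$\mathrm{Ent}(q_{T+1})-\mathrm{Ent}(q_1)\le Cd\ell.$$

The bounds (6) telescope along every action sequence. The expected total number of runs is therefore at most $C(1+\eta^{-3}d\ell)\le Cd\ell^4/\varepsilon^3$.

**The real horizon.** The last coordinate of the reserve starts at zero and remains nonnegative. Each pull raises it by one, and each peel lowers it by one. Thus $T$ simulated steps use at least $T$ real pulls. We define $\pi'$ by ending the interaction after $T$ real pulls. This cannot increase the cost or the number of runs.

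**Batches.** Within a run, obtain observations in advance. Whenever the run has used all $n$ observations obtained for it and needs another, play a batch of size $1+\lfloor\varepsilon n\rfloor$. Discard unread observations when the run ends. The simulation has the same law, and each run grows by a factor of at most $1+\varepsilon$. Within the first $T$ pulls, each run begins at most $2+2\varepsilon^{-1}\log T$ batches. Replacing $\varepsilon$ by $\varepsilon/3$ proves (2), and proves (1) without $\delta$.

**Initialization.** In the count case, take $Z_1=0$. In the real case, profile $q_1$ calls for a draw from $N(\sigma^2v_\omega,\sigma^2I)$. Draw from $N(0,\sigma^2I)$ instead. These laws are equivalent and have total variation distance at most $\sigma/2$. Regret, runs, and batches all lie in $[0,T]$, so their expectations change by at most $\delta/2$. □

## 3 Finite classes and reinforcement learning

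**Corollary 3.1 (Arbitrary finite classes).** *Suppose that $|\Omega|=M$, with arbitrary observation kernels. Then (1) and (2) hold with $d=M$ and $\ell=\log\{2MT/(\varepsilon\delta)\}$.*

*Proof.* Let $\mu_a=M^{-1}\sum_\omega P_\omega(\cdot\mid a)$ and $\rho=\delta/(4T^2)$. Replace each $P_\omega(\cdot\mid a)$ by $(1-\rho)P_\omega(\cdot\mid a)+\rho\mu_a$. Under any policy, this changes the expectation of a $[0,T]$-valued function of the history by at most $\delta/4$.

The new densities $p_\omega$ with respect to $\mu_a$ lie in $[\rho,M]$. Definition 2.1 holds with $s=(\log p_\omega)_{\omega\in\Omega}$, with $v_\omega$ a coordinate vector, and with $K=\sqrt M\log(M/\rho)$. Apply Theorem 2.2 with error $\delta/4$, and transfer both policies back to the original kernels. □

This covers finite classes of partially observed episodic models and finite classes of preference models.

**Corollary 3.2 (Tabular episodic models).** *Consider time-homogeneous MDPs with $S$ states, $A$ actions, Bernoulli rewards, episode length $H$, and a known initial law. For $T\ge2$ and $\varepsilon\in(0,1]$, put $\ell=\log(4HT/\varepsilon)$. Every algorithm for $T$ episodes has a counterpart whose expected regret is at most $1+\varepsilon$ times as large on every such MDP. In expectation, the counterpart changes its episode policy at most $CS^2A\,\ell^4/\varepsilon^3$ times and uses at most $CS^2A\,\ell^5/\varepsilon^4$ batches.*

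*Proof.* Following Xu (2026), take episode policies as actions and trajectories as observations, and divide gaps by $H$. Let $s$ count each state–action–next-state triple and each state–action–reward triple. Let $v_\omega$ list the corresponding probabilities. The initial law and the policy's action probabilities form $\mu_a$. This is the count case with $d=S^2A+2SA$ and $K=2H$. □

The simulation also applies to the experiments that define the stopped cost. For a prior or posterior $Q$, let $\mathrm{risk}(Q)=\inf_a\mathbb E_Q\Delta_\omega(a)$. We assume, as Xu (2026) does, that this is measurable in $Q$.

**Corollary 3.3 (Stopped experiments with few runs).** *Assume the count case, and fix a prior and numbers $0<\beta<\beta'$. Suppose an experiment stops at a time $N\le T$ with posterior risk at most $\beta$ with probability $p$. Then another experiment ends with posterior risk at most $\beta'$ with probability at least $(1-\beta/\beta')p$. Its expected regret is at most $(1+\varepsilon)\mathbb ER_N$, and its expected number of runs is at most $Cd\varepsilon^{-3}\log^4(2KT/\varepsilon)$.*

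*Proof.* Run the simulator until simulated time $N$. The event $\{t\le N\}$ is determined by the simulated past, so the conditional bounds of Proposition 2.5 give the stated regret and number of runs.

The real history, including private randomness, determines $\widehat H_N$. Risk is an infimum of linear functionals. Hence the conditional mean of the real posterior risk given $\widehat H_N$ is at most the simulated posterior risk. Apply Markov's inequality on the event that the latter is at most $\beta$. □

## 4 Deep experiments: the tree-code family

In a Gaussian bandit, playing an action reveals its loss plus independent $N(0,1)$ noise.

**Theorem 4.1 (Batch lower bound).** *There are universal constants $C,D_0$ such that the following holds for $D\ge D_0$ and $T\ge D^{10}$. Some Gaussian bandit with finitely many actions, losses in $[0,1]$, and at most $Te^{CD}$ models has both properties below.*

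1. *A sequential policy has expected regret at most $C\sqrt{T/D}\,\log D$ in every model.*
2. *If a policy satisfies $\mathbb E_\omega\mathrm{bat}_T\le T/D^2$ in every model, then its expected regret is at least $\frac12\sqrt{DT}$ in some model.*

Set

$$b=\sqrt{D/T},\qquad \lambda=4\sqrt{\log D},\qquad L=\lceil16\lambda^2/b^2\rceil,\qquad \kappa=\frac1{64D}.$$

For large $D$, we have $D^9\le L\le T$. Choose a prime $W$ between $13^{1/\kappa}$ and $4\cdot13^{1/\kappa}$. A *path* is a vector $y\in\{-1,1\}^L$. We use the following form of Schulman's construction.

**Lemma 4.2 (Tree code).** *There are addresses $\mathsf a_t(y)\in\mathbb F_W$, depending only on $y_1,\dots,y_{t-1}$, with this property. If $y,y'$ first differ at $j$, then for $j\le u\le L$,*

$$\#\{t\in(j,u]:\mathsf a_t(y)=\mathsf a_t(y')\}\le\kappa(u-j).$$

*Proof.* Take $\mathsf a_t(y)=\sum_{i<t}g_{t-i}y_i$, with independent uniform $g_i\in\mathbb F_W$. The $m$ address differences following position $j$ are an invertible triangular image of $(g_1,\dots,g_m)$. They are therefore uniform, and more than $\kappa m$ of them vanish with probability at most $2^mW^{-\kappa m}$. Over all $j,y,y'$, there are at most $3^m$ such triangular maps. The total failure probability is at most $\sum_{m\ge1}(6/13)^m<1$. □

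The actions are the paths and the *probes* $e=(t,j)\in[L]\times\mathbb F_W$. We call $t$ the layer of $e$. Put $n=LW$. A path $y$ visits the probes $e_t(y)=(t,\mathsf a_t(y))$. Let $u_y\in\mathbb R^n$ be the unit vector with entry $y_t/\sqrt L$ at $e_t(y)$ and zeros elsewhere. For $\theta\in\{-1,1\}^n$, define the losses

$$\Delta_\theta(e)=2b-b\theta_e,\qquad \Delta_\theta(y)=b\,\mathbf 1\{\langle u_y,\theta\rangle<\lambda\}. \tag{7}$$

The path defined recursively by $y_t=\theta_{e_t(y)}$ has $\langle u_y,\theta\rangle=\sqrt L\ge\lambda$. Thus the minimum loss is zero, and losses equal gaps. The model class will be a small subset of the cube.

*Proof of Theorem 4.1, part 1.* For $t=1,\dots,L$, play $e_t(y)$, observe $O_t$, and set $y_t=\operatorname{sign}(2b-O_t)$. Then play $y$ in all remaining rounds.

Under every $\theta$, the signs $y_t\theta_{e_t(y)}$ are independent, with mean $\mathbb P(|N(0,1)|\le b)\ge b/2$. Hence $\langle u_y,\theta\rangle$ has mean at least $2\lambda$. By Hoeffding's inequality, it is below $\lambda$ with probability at most $e^{-\lambda^2/2}=D^{-8}$. The expected regret is at most

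$$3bL+bTD^{-8}\le C\sqrt{T/D}\,\log D.\qquad\square$$

Each observation in this policy is only weakly informative, but it selects the next probe. A batched policy must choose many probes before it knows which ones the final path will visit. Appendix A bounds the number of ways a path can meet those probes. Appendix B uses this bound to prove part 2.

**Corollary 4.3 (The depth of finite classes).** *Let $R_T^\star$ denote the minimax regret of a class.*

*(a) For every $\rho\ge1$ there is $c_\rho>0$ with the following property. For all large $M$, some Gaussian bandit with at most $M$ models and horizon $T\le M$ requires more than $c_\rho M$ expected batches, in some model, to attain worst-case regret $\rho(R_T^\star+1)$.*

*(b) Fix $0<\gamma\le1/10$. For all large $T$, some Gaussian bandit has $\log|\Omega|=O(T^\gamma)$, while every policy with at most $T^{1-2\gamma}$ expected batches in each model has worst-case regret $\Omega(R^\star_T\,T^\gamma/\log T)$.*

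*Proof.* The two regret bounds in Theorem 4.1 differ by a factor of order $D/\log D$. For (a), fix $D$ large in terms of $\rho$, and take $T=\lfloor Me^{-CD}\rfloor$. For (b), take $D=T^\gamma$. □

For horizons polynomial in $M$, Corollaries 3.1 and 4.3 show that the worst-case expected number of batches needed to attain $2(R_T^\star+1)$ is $\widetilde\Theta(M)$.

## 5 Discussion

The dimension of an additive sufficient statistic bounds how much adaptivity any policy can use. The entropy $\log M$ of the model class gives no polynomial bound of this kind. In the tree-code family, the environment can be described with far fewer bits than the number of batches needed to act well in it.

Theorem 2.2 has two limitations. It bounds batches in expectation, and it requires computations with $d$-dimensional densities. We do not obtain an almost-sure cap of the same order or an efficient implementation. For a specific family the bound may also be loose. In particular, we do not claim that $S^2A$ is optimal in Corollary 3.2.

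The lower bound uses exponentially many actions. It leaves open whether $\mathrm{poly}(\log|\mathcal A|,\log M,\log T)$ batches suffice for constant-factor minimax regret in every finite Gaussian bandit.

## A Paths have few traces on a batched schedule

List the $T$ pulls batch by batch. Within each batch, list probes in decreasing order of layer. This does not change the information available to the policy. The *trace* of a path $y$ is the sequence

$$c_i(y)=\begin{cases}y_t,&\text{if pull } i \text{ is the probe } e_t(y),\\0,&\text{otherwise.}\end{cases}$$

A *decoder* is a deterministic rule that outputs, at each position $i$, a value in $\{-1,0,1\}$ determined by the first $i$ actions.

**Lemma A.1 (Trace cover).** *There is a family of at most $D^{L/(16D)}$ decoders with the following property. For every schedule with at most $\kappa L$ batches and every path $y$, some decoder outputs $c(y)$.*

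*Proof.* A *mark* is a probe $(t,j)$ together with a sign. A path $y'$ obeys the mark if $\mathsf a_t(y')=j$ and $y'_t$ has that sign. The *frontier* $\phi$ of a consistent set of marks is the length of the longest prefix shared by all paths obeying them. Adding marks cannot decrease the frontier.

Specify a decoder by a set of at most $m=2\kappa L$ positions, with a sign for each. It reads the pulls in order and marks the probe at each specified position. At a marked probe it outputs the mark's sign. At an unmarked probe of layer at most $\phi$, it outputs the trace value determined by the common prefix. In all other cases, and whenever the marks are inconsistent, it outputs zero.

Given $y$, mark a position exactly when its probe is visited by $y$, is not yet marked, and lies beyond the current frontier. Use the sign of $y$ at that layer. The resulting decoder outputs $c(y)$, and its marks occupy distinct layers. We must show that it uses at most $m$ marks.

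Whenever $\phi<L$, two obeying paths first differ at $\phi+1$. There is then no mark at that layer, and the two paths have equal addresses at every later marked layer. By Lemma 4.2,

$$\#\{\text{marks with layer in }(\phi,u]\}\le\kappa(u-\phi)\qquad(\phi\le u\le L). \tag{8}$$

Suppose a new mark moves the frontier from $\phi$ to $\phi'$. By (8), the frontier passes at most $\kappa(\phi'-\phi)$ old marks. It may also pass the new mark. If it does, every remaining probe in the batch has layer at most $\phi'$, so that batch receives no further marks. This case occurs at most once per batch.

At the end, (8) also bounds the marks beyond the frontier. Summing gives at most $\kappa L$ marks plus one per batch, and hence at most $m$ in total.

The number of decoders is at most $(2eT/m)^m$. Since $m=L/(32D)$ and $L\ge256\,T(\log D)/D$, we have $2eT/m\le D^2$. This gives the stated bound. □

## B Proof of the batch lower bound

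We use the following form of the Vapnik–Chervonenkis theorem (Vershynin, 2018, Theorem 8.3.23). For a family of sets of VC dimension $v\ge1$, the expected largest difference between empirical and true probabilities, from $M$ independent samples, is at most $C\sqrt{v/M}$. Intersections of two halfspaces in $\mathbb R^n$ have VC dimension $O(n)$ (Blumer et al., 1989).

Consequently, there is a multiset $\Theta\subset\{-1,1\}^n$ of size at most $Cne^{6D}$ such that every intersection of two halfspaces has the same probability, up to $e^{-3D}$, under the uniform laws on $\Theta$ and on the cube. We take $\Theta$ as the model class. Since $n\le WT$ and $W=e^{O(D)}$, it has at most $Te^{CD}$ elements.

*Proof of Theorem 4.1, part 2.* Fix a policy satisfying the batch bound. Let $U$ be the fraction of rounds in which it plays a zero-loss path. Every other action costs at least $b$, so $R_T\ge bT(1-U)$. It suffices to show that $\mathbb EU\le1/2$ under the uniform prior on $\Theta$.

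Modify the policy so that, after $\lfloor10T/D^2\rfloor$ batches, it finishes in one arbitrary batch. By Markov's inequality, this changes $\mathbb EU$ by at most $1/10$. For large $D$, the modified policy always uses at most $11T/D^2\le\kappa L$ batches. We analyze it in three steps.

**Step 1: the full cube without path feedback.** Call the model *muted* if every path returns $b+N(0,1)$, while probes are unchanged. We continue to define $U$ from (7). For now, draw $\theta$ uniformly from the cube and use the muted model.

If pull $i$ is a probe $e$, write $2b-O_i=b\theta_e+\xi_i$, with standard Gaussian $\xi_i$. Let $X_e$ be the sum of $2b-O_i$ over all pulls of $e$. Given the final history, the coordinates of $\theta$ are independent, with means $\tanh(bX_e)$. Hoeffding's lemma and Markov's inequality give, for every path $y$,

$$\mathbb P\{\langle u_y,\theta\rangle\ge\lambda\mid H_T\}\le\exp\{\lambda\langle u_y,\tanh(bX)\rangle-\lambda^2/2\}. \tag{9}$$

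Using $|\tanh x-x|\le x^2$ and $b^2T=D$, we obtain

$$\langle u_y,\tanh(bX)\rangle\le\frac b{\sqrt L}\sum_ic_i(y)\xi_i+\frac D{\sqrt L}+\frac{b^2\|X\|_2^2}{\sqrt L}. \tag{10}$$

A fixed decoder produces predictable coefficients in $[-1,1]$. Its weighted noise sum exceeds $\lambda\sqrt L/(8b)$ with probability at most

$$\exp\{-\lambda^2L/(128D)\}=D^{-L/(8D)}.$$

By Lemma A.1, the first term in (10) is at most $\lambda/8$ for all $y$ simultaneously, except with probability $D^{-L/(16D)}\le D^{-4}$.

The second term is at most one. For the third, the noise part of $X$ is a martingale with expected squared norm at most $T$, and the remaining part has norm at most $bT$. Thus

$$\mathbb E\,b^2\|X\|_2^2\le2D+2D^2\le4D^2.$$

Since $L\ge D^9$, the third term exceeds one with probability at most $4D^{-5/2}$.

Outside these two events, the right side of (10) is at most $\lambda/8+2\le\lambda/4$. Then (9) is at most $D^{-4}$ for every $y$. The paths played are determined by $H_T$, so for large $D$,

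$$\mathbb EU\le2D^{-4}+4D^{-5/2}\le D^{-2}. \tag{11}$$

**Step 2: passing to the small class.** Let $\mathbb P_0$ be the law of the muted history when every probe has mean $2b$. If $N$ probes are played, the likelihood ratio of the muted model $\theta$ is

$$\Lambda(\theta)=\exp\{b\langle X,\theta\rangle-b^2N/2\}.$$

Fix a history, a path $y$, and $x>0$. The set $\{\theta:\Lambda(\theta)>x,\ \langle u_y,\theta\rangle\ge\lambda\}$ is an intersection of two halfspaces. Integrate the defining property of $\Theta$ over $0<x<e^{2D}$, and average over the rounds. For every history, this gives

$$\mathbb E_{\theta\sim\Theta}\big[\min\{\Lambda(\theta),e^{2D}\}\,U\big]\le\mathbb E_{\theta\sim\mathrm{cube}}[\Lambda(\theta)\,U]+e^{-D}. \tag{12}$$

Under the muted model $\theta$, $\log\Lambda(\theta)$ is at most $D/2$ plus a centered sub-Gaussian martingale with variance proxy $D$. It therefore exceeds $2D$ with probability at most $e^{-D}$. Integrating (12) under $\mathbb P_0$ and applying (11), we obtain

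$$\mathbb E^{\mathrm{muted}}_{\theta\sim\Theta}\,U\le D^{-2}+2e^{-D}\le2D^{-2}.$$

**Step 3: restoring path feedback.** The true and muted models differ only when a zero-loss path is played. Their means then differ by $b$. By the chain rule, the relative entropy of the muted joint law of $(\theta,H_T)$ with respect to the true one is

$$\frac{b^2T}2\,\mathbb E^{\mathrm{muted}}_{\theta\sim\Theta}\,U\le\frac1D.$$

Pinsker's inequality gives $\mathbb EU\le2D^{-2}+(2D)^{-1/2}\le1/4$ in the true model. Undoing the initial modification adds at most $1/10$. The average regret over $\Theta$ is therefore at least $bT/2=\frac12\sqrt{DT}$. □

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Shai Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

Shalev Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.

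D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 27, 2018.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

D. Gavinsky, T. Lee, M. Santha, and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.

E. Jakobsen, A. Picarelli, and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

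V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11, 1983.

N. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability*, 4, 1999.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. *COLT*, 2026. arXiv:2605.15663.

T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. The queue method: handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*, 2015.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44, 2016.

L. Pomatto, P. Strack, and O. Tamuz. Stochastic dominance under independent noise. *Journal of Political Economy*, 128, 2020.

D. Qiao, M. Yin, M. Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.

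H. Rost. The stopping distributions of a Markov process. *Inventiones Mathematicae*, 14, 1971.

Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.

L. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

N. Xiong, Z. Wang, and Z. Yang. A general framework for sequential decision-making under adaptivity constraints. *ICML*, 2024.

Y. Xu. Stopped experiments: minimax regret, aggregate-feedback bandits, and reinforcement learning. Preprint, 2026.

Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.
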